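# The Tradeoff Between Energy Cost and Battery Capacity for Internet Data Centers Under Slowly Adapting Cyber Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract** Lyapunov optimization runs data centers with batteries of size $B$ at a cost gap of $O(1/B)$, while a gap near $1/B^2$ is possible for nondegenerate i.i.d. inputs. Outages caused by an attacker are not i.i.d. We let outages follow a Markov chain whose attack rates are adjusted, in reaction to the past, by at most $\Delta$ per slot. Cost is measured against the infinite-battery optimum for the rates in force. We assume that battery energy can be replaced at a bounded unit cost, that the relaxed problem is nondegenerate, and that its optimal prices identify the attack rates and fill a convex set. The number of sites is arbitrary and the per-slot problem may be nonconvex. For large $B$ and $\Delta\le 1/B$, the smallest gap that can be guaranteed is of order $B^{-2}+\min\{\Delta^{2/3},B^{-1}\}$. Thus the return on battery investment has a long plateau. For $B^{-3/2}\ll\Delta\ll B^{-1}$, we characterize the achievable gaps with their exact leading constants, and show that each is attained by a drift-plus-penalty rule with a suitable convex Lyapunov function.

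**Keywords** Internet data centers · Energy storage · Power outages · Lyapunov optimization · Minimax lower bounds

## 1 Introduction

An operator of Internet data centers (IDCs) can respond to a power outage by moving workload, discharging batteries or burning diesel. Jiang, Yu and Cao [1] combined these decisions for IDCs in smart microgrids whose main grids suffer cyber attacks. Following Lyapunov optimization [2, 3], they obtained an algorithm that needs no statistics and whose cost gap is inversely proportional to battery capacity. Bounds of this type are also known for storage networks [4].

Two questions remain. First, the guarantee in [1] assumes i.i.d. slots. The outages there last for hours, and the chapter itself observes that its fixed-rate attack model [5] may miss other kinds of attacker. Second, an upper bound for one algorithm does not tell an operator how much battery is needed.

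For stationary inputs, the order $1/B$ is not optimal. The square-root law of Berry and Gallager [6] and its extensions [7, 8] give the order $1/B^2$ up to logarithms. Learning the Lagrange multiplier gives improved tradeoffs without prior statistics [9, 10]. For time-varying inputs, Neely [3] gave upper bounds against a lookahead benchmark, and Kanoria and Qian [11] gave upper bounds for slowly changing demand using nonquadratic Lyapunov functions. Recent lower bounds for storage concern finite-horizon regret against a policy class [12] or against hindsight [13]. To our knowledge, the optimal long-run tradeoff was not known when the statistics are steered by an opponent.

This paper determines that tradeoff under assumptions (A1)–(A3) below. The gap is always measured against the relaxed optimum for the current attack rates. Our contributions are as follows.

- For attack rates that move by at most $\Delta\le1/B$ per slot, the optimal gap is $\Theta(B^{-2}+\min\{\Delta^{2/3},B^{-1}\})$. Between $B=\Delta^{-1/3}$ and $B=\Delta^{-2/3}$, capacity is squared while the gap falls by at most a constant factor.
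- For $B^{-3/2}\ll\Delta\ll B^{-1}$, a gap $(\gamma+o(1))/B$, where $\gamma$ may depend continuously on the attack rates, is achievable exactly when a convex design problem is feasible to arbitrary accuracy. A drift-plus-penalty rule then achieves it. No algorithm improves the leading constant, even with memory, randomization and knowledge of the current rates.
- We solve the design problem for fleets that routing pools completely and for a class of fleets with separate prices. An example gives the constant in terms of the mean time to attack (MTTA) and the mean time to recover (MTTR).

Several tools are borrowed. Averaging by the Poisson equation and the step-size balance for tracking are classical [14]. Adding a learned multiplier to a queue term comes from [9, 10]. Our limit argument follows Barles and Souganidis [15]. Extracting a potential from the value of a game is analogous to the universality of mirror descent [16].

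Section 2 gives the model. Section 3 formulates the problem and designs the algorithms. Section 4 contains the analysis and examples, and Section 5 concludes.

## 2 System Model

### 2.1 Models Related to Data Centers and Smart Microgrids

There are $N$ sites. Battery $i$ has usable capacity $Bb_i$, where $b_i>0$ is fixed and $B$ is a scale parameter. Put $\mathcal X=\prod_i[0,b_i]$. Let $x_t$ be the vector of *unfilled* capacities after slot $t$, and let $u_t$ be the vector of discharged energies, negative when charging. Then

$$x_t=x_{t-1}+u_t\in B\mathcal X .$$

The input $\xi_t$ consists of the grid state $Z_t$ and the workload, wind and prices. Let $f(u;\xi)$ be the least cost of a slot with battery action $u$, minimized over routing, servers, generators and trading. It is $+\infty$ if $u$ is infeasible. We take $f$ to be measurable and lower semicontinuous in $u$. Throughout, $|\cdot|$ is the Euclidean norm.

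**(A1)** The action $u=0$ is feasible. Feasible actions satisfy $|u|\le r$ and have uniformly bounded cost. If each $u_i'$ lies between $0$ and $u_i$, then $f(u';\xi)\le f(u;\xi)+\theta\|u-u'\|_1$.

### 2.2 Models Related to Main Grids

The grid state lies in a finite set. An *attack mode* $a$ in a compact subset $A$ of a Euclidean space specifies a transition matrix $P_a$. Its entries are positive and Lipschitz in $a$, and its stationary law is $\pi_a$. In the slotted version of the outage model of [1], $Z_t\in\{0,1\}^N$. Grid $i$ fails with probability $a_i=1/\mathrm{MTTA}_i$ and recovers with probability $1/\mathrm{MTTR}_i$.

Slot $t$ proceeds as follows.

1. The attacker, knowing the past inputs and battery levels, chooses $a_t$ with $|a_t-a_{t-1}|\le\Delta$.
2. The state $Z_t$ is drawn from $P_{a_t}(Z_{t-1},\cdot)$. The rest of $\xi_t$ is drawn afresh from a law depending only on $Z_t$.
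3. The operator observes $\xi_t$, chooses $u_t$ and pays $f_t=f(u_t;\xi_t)$.

We write $\mathbb E_t$ for expectation given the past and $a_t$.

### 2.3 Some Discussions About Models

We do not assume that $f$ is convex. Assumption (A1) permits integer server counts, a fixed cost per battery operation and nonconvex generator curves. It holds when surplus energy can be discarded and extra diesel energy is available at no more than $\theta$ per unit. It can fail if generator costs have jumps. The state $Z_t$ may also include weather or price regimes.

## 3 Problem Formulation and Algorithm Design

An algorithm *guarantees* a function $\varphi$ on $A$ if

$$\limsup_{T\to\infty}\frac1T\,\sup\ \mathbb E\sum_{t=1}^T\big[f_t-\varphi(a_t)\big]\le0 ,$$

where the supremum is over initial states and attacks. Our lower bounds allow algorithms that know the model and observe $a_t$. Our algorithms do not observe $a_t$.

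### 3.1 Relaxed Problem

For a vector $p$ of prices of stored energy, define

$$g(p;\xi)=\min_u\{f(u;\xi)+p\cdot u\},\qquad g(p,z)=\mathbb E[g(p;\xi)\mid Z=z].$$

These functions are concave and $r$-Lipschitz in $p$. We call a minimizer a *response* to $p$. By (A1), every response satisfies

$$p_i>\theta\ \Rightarrow\ u_i\le0,\qquad p_i<-\theta\ \Rightarrow\ u_i\ge0. \tag{1}$$

The relaxed problem of [1] requires only that charging and discharging balance on average. By Lagrangian duality, its value in mode $a$ is

$$(\mathrm{P1})\qquad y(a)=\max_p g_a(p),\qquad g_a(p)=\sum_z\pi_a(z)g(p,z).$$

Constant attacks show that every guarantee satisfies $\varphi\ge y$ (see Lemma 3). We therefore study

$$(\mathrm{P2})\qquad \Gamma(B,\Delta)=\inf\{c:\text{some algorithm guarantees }y+c\}.$$

This benchmark gives no credit for knowing future attack modes.

Let $p(a)$ maximize $g_a$, and put $\rho_a(h)=y(a)-g_a(p(a)+h)$.

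**(A2)** There are a subspace $L\ne\{0\}$, with orthogonal projection $\Pi$, and constants $c_1,c_2>0$ such that, for all $a$ and all $h$ in a fixed neighborhood of $0$,

$$c_1\varrho(h)\le\rho_a(h)\le c_2\varrho(h),\qquad \varrho(h)=|h|^2+|h-\Pi h|. \tag{2}$$

The case $L=\mathbb R^N$ is a dual function with nondegenerate curvature. The case $L=\mathbb R\mathbf 1$ arises when routing equalizes the value of energy across sites. After changing the constants, the lower bound in (2) holds on any given bounded set, by convexity. The upper bound then holds everywhere, by Lipschitz continuity. Also, $p(a)$ is unique, and it lies in $[-\theta,\theta]^N$ by (1).

Let $n(a,\xi)=\Pi u$ for a response $u$ to $p(a)$. With the mode held at $a$, define the long-run covariance

$$\Sigma(a)=\lim_{\tau\to\infty}\tau^{-1}\operatorname{Cov}\sum_{t\le\tau}n(a,\xi_t).$$

**(A3)** The map $a\mapsto p(a)$ is bi-Lipschitz. Its image $\mathcal P$ is convex, with affine hull parallel to $L$. Each $\Sigma(a)$ is positive definite on $L$.

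We identify functions on $A$ with functions on $\mathcal P$. Derivatives and interiors on $\mathcal P$ are taken within its affine hull. Section 4.2 verifies the assumptions in an example for every $N$.

### 3.2 Proposed Operation Algorithms

The first algorithm is drift-plus-penalty with a convex $C^2$ Lyapunov function $V$. A quadratic $V$ gives a rule of the kind used in [1].

> **Algorithm 1.** In each slot $t$:
> 1. Set $p_t=\nabla V(x_{t-1}/B)$.
> 2. Apply a response $u_t$ to $p_t$.

For a target gap $\gamma/B$, where $\gamma:\mathcal P\to(0,\infty)$ is continuous, we obtain $V$ from the following design problem. Its constraints are convex in $H$.

**(P3)** Find a smooth, strongly convex $H$ on the affine hull of $\mathcal P$ such that

$$\nabla H(p)\in\Pi\mathcal X,\qquad \tfrac12\operatorname{tr}\big(\Sigma(p)\,\nabla^2H(p)^{-1}\big)\le\gamma(p)\qquad\text{for all }p\in\mathcal P .$$

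The second algorithm is for slower attackers. In each battery it uses a window of length $W$ containing the initial level. We shift coordinates so that each window is $[-W/2,W/2]$. For a tuning constant $K$, put

$$R=\frac W2+\frac K{6\theta},\qquad \psi(s)=-K\ln(R^2-s^2),\qquad \Psi(x)=\sum_i\psi(x_i).$$

> **Algorithm 2.** Set $q_1=0$. In each slot $t$:
> 1. Set $w_t=\nabla\Psi(x_{t-1})$ and apply a response $u_t$ to $p_t=q_t+w_t$.
> 2. Compute, without applying it, a response $u_t'$ to $q_t$.
> 3. Let $q_{t+1}$ be the projection of $q_t+W^{-2}u_t'$ onto $[-\theta,\theta]^N$.

## 4 Analysis and Examples

### 4.1 Analysis

Positive constants $c,C$ may change from line to line. They do not depend on $B$, $\Delta$ or $T$. We write $\bar p_t=p(a_t)$.

**Lemma 1** *Let $F(z,s)$ be bounded and Lipschitz in $s$. Define*

$$\bar F(s,a)=\sum_z\pi_a(z)F(z,s),\qquad \hat F(z,s,a)=\sum_{j\ge1}\big[(P_a^jF(\cdot,s))(z)-\bar F(s,a)\big].$$

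*Then $\hat F$ is bounded and Lipschitz in $(s,a)$. If $s_t$ is known before $Z_t$ is drawn, then*

$$\mathbb E_t\big[F(Z_t,s_t)+\hat F(Z_t,s_t,a_t)\big]=\bar F(s_t,a_t)+\hat F(Z_{t-1},s_t,a_t), \tag{3}$$

$$\Big|\mathbb E\sum_{t\le T}\big[F(Z_t,s_t)-\bar F(s_t,a_t)\big]\Big|\le C+C\,\mathbb E\sum_{t<T}\big(|s_{t+1}-s_t|+|a_{t+1}-a_t|\big). \tag{4}$$

*Proof* The matrix taking $F$ to $\hat F$ is $(I-P_a+\mathbf 1\pi_a)^{-1}-I$. It is bounded and Lipschitz in $a$, because the entries of $P_a$ are bounded away from zero. Identity (3) follows from the series. Summing (3) over $t$ gives (4). ∎

For an action $u$ in mode $a$, define its loss and its deviation by

$$\ell=f(u;\xi)+p(a)\cdot u-g(p(a);\xi)\ge0,\qquad v=\Pi u-n(a,\xi).$$

**Lemma 2**

1. *The stationary mean of $n(a,\xi)$ is zero.*
2. *For every decision rule, every $z$ and every $\eta>0$,*
$$\mathbb E[\ell\mid Z=z]\ge\eta\,\mathbb E[\,|v|\mid Z=z]-C\eta^2. \tag{5}$$
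3. *The vector $n(a,\xi)$ is almost surely unique, and $\mathbb E[\,|n(a,\xi)-n(a',\xi)|\mid Z=z]\le C|a-a'|$.*

*Proof*

1. For $h\in L$, let $Q(h)=g(p(a);\xi)+h\cdot n-g(p(a)+h;\xi)$. This function is convex and nonnegative. Its stationary mean is $h\cdot\mathbb En+\rho_a(h)\le h\cdot\mathbb En+c_2|h|^2$. Hence $\mathbb En=0$.

2. The definition of $g$ gives $\ell\ge-h\cdot v-Q(h)$. Choose $h=-\eta v/|v|$ when $v\ne0$. For an orthonormal basis $(e_j)$ of $L$, convexity gives $Q(h)\le\sum_{j,\pm}Q(\pm\sqrt N\eta e_j)$. This sum has stationary mean at most $C\eta^2$. The same bound holds given $Z=z$, since $\pi_a(z)\ge c$.

3. Put $h=p(a')-p(a)\in L$. A response to $p(a')$ has $\ell\le|h||v|$. Apply (5) with $\eta=2|h|$, or let $\eta\downarrow0$ if $h=0$. ∎

Let $\mu(z,a)=\mathbb E[n(a,\xi)\mid Z=z]$ and $\hat\mu(\cdot,a)=\sum_{j\ge1}P_a^j\mu(\cdot,a)$. Both are Lipschitz in $a$. With $n_t=n(a_t,\xi_t)$, identity (3) shows that

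$$d_t=n_t+\hat\mu(Z_t,a_t)-\hat\mu(Z_{t-1},a_t)$$

is a bounded martingale difference. In stationarity,

$$\Sigma(a)=\mathbb E\,dd^{\mathsf T}=\mathbb E\big[nn^{\mathsf T}+n\hat\mu^{\mathsf T}+\hat\mu n^{\mathsf T}\big], \tag{6}$$

where $\hat\mu$ is evaluated at the current state. Thus $\Sigma$ is continuous. Any two rows of $P_a$ have bounded ratios, so the conditional variances of $\nu\cdot d_t$ for different previous states are comparable. By (A3),

$$\mathbb E_t(\nu\cdot d_t)^2\ge c\qquad\text{for every unit vector }\nu\in L. \tag{7}$$

The next lemma shows how the attacker gains: it raises the value of energy when the batteries are empty and lowers it when they are full. Let $\hat g(z,p,a)$ be the function that Lemma 1 associates with $g(p,z)$.

**Lemma 3** *Put $\Theta(x,a,z)=p(a)\cdot x+\hat g(z,p(a),a)$ and $\Theta_t=\Theta(x_t,a_t,Z_t)$. For every algorithm, attack and bounded stopping time $k$,*

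$$\mathbb E\sum_{t\le k}[f_t-y(a_t)]\ge\mathbb E[\Theta_0-\Theta_k]+\mathbb E\sum_{t\le k}\Big[\ell_t+(\bar p_t-\bar p_{t-1})\cdot x_{t-1}-C|\bar p_t-\bar p_{t-1}|\Big]. \tag{8}$$

*Proof* We have $f_t=\ell_t+g(\bar p_t;\xi_t)-\bar p_t\cdot u_t$. By (3),

$$\begin{aligned}\mathbb E_t[f_t-y(a_t)+\Theta_t-\Theta_{t-1}]={}&\mathbb E_t\ell_t+(\bar p_t-\bar p_{t-1})\cdot x_{t-1}\\&+\hat g(Z_{t-1},\bar p_t,a_t)-\hat g(Z_{t-1},\bar p_{t-1},a_{t-1}).\end{aligned}$$

The last difference is at least $-C|\bar p_t-\bar p_{t-1}|$ by (A3). Sum over $t\le k$. ∎

We can now give the order of the optimal tradeoff.

**Theorem 1** *Assume (A1)–(A3). For all sufficiently large $B$ and all $0\le\Delta\le1/B$,*

$$c\big(B^{-2}+\min\{\Delta^{2/3},B^{-1}\}\big)\le\Gamma(B,\Delta)\le C\big(B^{-2}+\min\{\Delta^{2/3},B^{-1}\}\big).$$

*More precisely:*

1. *Algorithm 1 with a quadratic $V$ guarantees $y+C/B$.*
2. *Algorithm 2 with $W=\min\{B\min_ib_i,\Delta^{-1/3}\}$ and a sufficiently large constant $K$ guarantees $y+C/W^2$.*
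3. *Every algorithm has gap at least $c\max\{B^{-2},\min\{\Delta^{2/3},B^{-1}\}\}$.*

*Proof*

**Part 1.** Take $\partial_iV(X)=2\theta(2X_i/b_i-1)$. For large $B$, (1) keeps the state in $B\mathcal X$. Taylor's formula gives

$$f_t+BV(x_t/B)-BV(x_{t-1}/B)\le g(p_t;\xi_t)+C/B .$$

Now use (4), together with $|p_{t+1}-p_t|\le C/B$ and $g_a\le y(a)$.

**Part 2.** Take $K\ge12\theta r$, so that $R-W/2\ge2r$. On the window, $|\psi'|\le6\theta$. For large $W$, we have $|\psi'|\ge3\theta$ within distance $r$ of either end. Hence (1) keeps the state in the window. Until $K$ is chosen below, the constants do not depend on $K$.

First we bound the tracking error $e_t=q_t-\bar p_t$. Put $\alpha=W^{-2}$ and note that $\Delta\le\alpha/W$. Projection is nonexpansive, so

$$|e_{t+1}|^2\le|e_t|^2+2\alpha\,e_t\cdot u_t'+C(\alpha^2+\Delta|e_t|).$$

Also $e_t\cdot u_t'\le g(q_t;\xi_t)-g(\bar p_t;\xi_t)$, and the right side has stationary mean $-\rho_{a_t}(e_t)$. Summing, dividing by $2\alpha$ and using (4), we get

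$$\mathbb E\sum_{t\le T}\rho_{a_t}(e_t)\le CW^2+C\,\mathbb E\sum_{t\le T}\big(W^{-2}+W^{-1}|e_t|\big).$$

By (2), $CW^{-1}|e_t|\le\frac12\rho_{a_t}(e_t)+C'W^{-2}$. Therefore

$$\mathbb E\sum_{t\le T}\rho_{a_t}(e_t)\le CW^2+CT/W^2. \tag{9}$$

Next we bound the curvature. We have $\psi''(s)\le2K/(R-|s|)^2$ and $K/(R-|s|)\le|\psi'(s)|+K/R$. One step reduces $R-|s|$ by at most half. So, along the step in slot $t$,

$$\|\nabla^2\Psi\|\le\kappa_t:=16|w_t|^2/K+64K/W^2 .$$

For the potential $\Phi_t=\bar p_t\cdot x_{t-1}+\Psi(x_{t-1})$, this gives

$$f_t+\Phi_{t+1}-\Phi_t\le g(p_t;\xi_t)-e_t\cdot u_t+C(\kappa_t+W\Delta).$$

For any $\lambda\ge1$, we have $-e_t\cdot u_t\le[g(p_t;\xi_t)-g(p_t+\lambda e_t;\xi_t)]/\lambda$. After this substitution, the terms involving $g$ are bounded and Lipschitz in $(q_t,w_t,a_t)$. With $h=w_t+e_t$ and $\rho=\rho_{a_t}$, their stationary mean is at most

$$y(a_t)-\rho(h)+\rho(h+\lambda e_t)/\lambda .$$

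Take $\lambda=4c_2/c_1$. Since $\varrho(h+\lambda e)\le2\varrho(h)+2\lambda^2\varrho(e)$, (2) bounds this expression by

$$y(a_t)-\tfrac12\rho(h)+C\rho(e_t)\le y(a_t)-c|w_t|^2+C'\rho(e_t).$$

The triple $(q_t,w_t,a_t)$ moves by at most $C(\alpha+\kappa_t+\Delta)$ per slot. Thus (4) yields

$$\mathbb E\sum_{t\le T}[f_t-y(a_t)]\le O_{K,W}(1)+\mathbb E\sum_{t\le T}\big[-c|w_t|^2+C\kappa_t+C\rho_{a_t}(e_t)+CW^{-2}\big].$$

Choose $K\ge16C/c$, so that the coefficient of $|w_t|^2$ is nonpositive, and apply (9).

**Part 3.** Choose a unit vector $\nu\in L$ and a segment $\{p^\circ+s\nu:|s|\le\bar s\}\subset\mathcal P$ with $\bar s>0$. Choose $\Lambda=O(B)$ such that $|\nu\cdot x|\le\Lambda\bar s/2$ on $B\mathcal X$. The attacker starts at $s_0=0$ and sets

$$Y_t=\nu\cdot x_t-\Lambda s_t,\qquad s_t=s_{t-1}+\delta\operatorname{sgn}Y_{t-1},\qquad \bar p_t=p^\circ+s_t\nu .$$

Then $|s_t|\le\bar s/2+\delta$. By (A3), the attack is admissible for $0\le\delta\le c_0\min\{\Delta,B^{-3/2}\}$, where $c_0\le1$ is a suitable constant. Moreover,

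$$(\bar p_t-\bar p_{t-1})\cdot x_{t-1}\ge\delta|Y_{t-1}|+\tfrac\Lambda2(s_t^2-s_{t-1}^2)-\tfrac\Lambda2\delta^2 .$$

Let $\bar\ell$, $\bar Y$ and $E$ be the averages over $t\le T$ of $\mathbb E\ell_t$, $\mathbb E|Y_{t-1}|$ and $\mathbb E[f_t-y(a_t)]$. Since $\Lambda\delta\le C$, Lemma 3 gives

$$E+C\delta\ge\bar\ell+\delta(\bar Y+1)-O(B/T). \tag{10}$$

We show that $\bar\ell$ and $\bar Y$ cannot both be small. The process $\tilde Y_t=Y_t+\nu\cdot\hat\mu(Z_t,a_t)$ has increments $\nu\cdot d_t+\nu\cdot v_t+O(B\delta)$. Put $D=2\bar Y+C$, with $C$ large enough that $|d_t|\le D$ and the average of $\mathbb P(|\tilde Y_{t-1}|\le D)$ is at least $1/2$.

The function $\chi(s)=\sqrt{s^2+D^2}$ is convex and 1-Lipschitz, and $\chi''\ge1/(12D)$ on $[-2D,2D]$. By (7),

$$\mathbb E_t\chi(\tilde Y_t)-\chi(\tilde Y_{t-1})\ge\frac cD\,\mathbb 1\{|\tilde Y_{t-1}|\le D\}-\mathbb E_t|v_t|-CB\delta .$$

By (5), the average of $\mathbb E|v_t|$ is at most $C\sqrt{\bar\ell}$. Since $\tilde Y_t=O(B)$, averaging over $t$ gives

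$$c\le(\bar Y+1)\big(\sqrt{\bar\ell}+B\delta\big)+O(B^2/T). \tag{11}$$

Let $T\to\infty$. If $\delta=0$, then (10), (11) and $\bar Y\le CB$ give $\liminf E\ge c/B^2$.

If $\delta=c_0\min\{\Delta,B^{-3/2}\}>0$, put $E'=\liminf E+C\delta$. Then (10) and (11) give $c\le E'^{3/2}/\delta+BE'$. Hence $E'\ge c\min\{\delta^{2/3},1/B\}=c\,\delta^{2/3}$. The term $C\delta$ is negligible for large $B$. ∎

The second theorem gives the exact leading constant in the last regime.

**Theorem 2** *Assume (A1)–(A3). Let $\gamma:\mathcal P\to(0,\infty)$ be continuous, and let $\Delta=\Delta(B)$.*

1. *Suppose that $B\Delta\to0$ and P3 is feasible for $\gamma$. For every $\varepsilon>0$ there is a convex $V$ with which Algorithm 1 guarantees $y+(\gamma+\varepsilon)/B$ for all large $B$.*
2. *Suppose that $B^{3/2}\Delta\to\infty$ and that, for an unbounded set of $B$, some algorithm guarantees $y+\gamma/B$. Then P3 is feasible for $\gamma+\varepsilon$, for every $\varepsilon>0$.*

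*Proof*

**Part 1.** Multiply $H$ by a number slightly below one and add a linear function. At the price of replacing $\gamma$ by $\gamma+\varepsilon/3$, we may assume that $\nabla H(\mathcal P)\subset\Pi\mathcal X'$ for a closed box $\mathcal X'=\prod_i\mathcal X_i'$ in the interior of $\mathcal X$. Define

$$V(X)=\max_{p\in\operatorname{aff}\mathcal P}\{p\cdot X-H(p)\}+K'\sum_i\operatorname{dist}(X_i,\mathcal X_i')^3 .$$

This function is convex and $C^2$. For large $K'$ and then large $B$, (1) keeps the state in $B\mathcal X$.

For $p\in\mathcal P$, the first term minus $p\cdot X$ and the second term can be minimized simultaneously. Hence $\nabla V(X)=p$ exactly when $X\in\mathcal X'$ and $\Pi X=\nabla H(p)$. At all such points,

$$\nabla^2V(X)=M(p):=\nabla^2H(p)^{-1}\Pi .$$

Put $X_t=x_t/B$ and define

$$J_t=B\big[BV(X_t)-BV(X_{t-1})-p_t\cdot u_t+\hat g(Z_t,p_{t+1},a_t)-\hat g(Z_t,p_t,a_t)\big].$$

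Then $|J_t|\le C$, and (3) gives

$$\mathbb E\sum_{t\le T}[f_t-y(a_t)]\le O(B)+\mathbb E\sum_{t\le T}\big[-\rho_{a_t}(p_t-\bar p_t)+J_t/B+C\Delta\big]. \tag{12}$$

As $|p_t-\bar p_t|\to0$ and $B\to\infty$, the following statements hold uniformly, with $M=M(\bar p_t)$.

- By compactness, $\nabla^2V-M\to0$ along the segment $[X_{t-1},X_t]$. So $B(p_{t+1}-p_t)=Mu_t+o(1)$, and $Mu_t\in L$.
- A response to any price $p$ has loss at most $2r|p-\bar p_t|$. By (5), $\mathbb E_t|\Pi u_t-n_t|\to0$.
- For the same reason, the mean responses to $p_t$ and $p_{t+1}$ in any state $z$ have projections $\mu(z,a_t)+o(1)$. These mean responses are supergradients of $g(\cdot,z)$. Thus $B[g(p_{t+1},z)-g(p_t,z)]=\mu(z,a_t)\cdot Mu_t+o(1)$.

The same linear map takes $g$ to $\hat g$ and $\mu$ to $\hat\mu$. Consequently $\mathbb E_tJ_t=\mathbb E_tJ_t^*+o(1)$, where

$$J_t^*=\tfrac12n_t^{\mathsf T}Mn_t+\hat\mu(Z_t,a_t)^{\mathsf T}Mn_t .$$

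Choose $\eta>0$ so that this error is at most $\varepsilon/3$ when $|p_t-\bar p_t|\le\eta$ and $B$ is large. When $|p_t-\bar p_t|>\eta$, we have $\rho_{a_t}(p_t-\bar p_t)\ge c\eta^2$, which dominates all terms of order $1/B$. In both cases,

$$-\rho_{a_t}(p_t-\bar p_t)+\mathbb E_tJ_t/B\le(\mathbb E_tJ_t^*+\varepsilon/3)/B .$$

The mean of $J_t^*$ given $Z_t$ is Lipschitz in $a_t$. By (6), its stationary mean is $\frac12\operatorname{tr}(M\Sigma)\le\gamma+\varepsilon/3$. Apply (4) in (12) and use $\Delta=o(1/B)$.

**Part 2.** Restrict the attacker to price steps of length at most $\delta=c_0\min\{\Delta,1\}$. These are admissible by (A3). All limits are along the given set of $B$.

*Step 1: a potential on prices.* Let $\varphi=y+\gamma/B$. For $\beta<1$, consider the equation

$$U_\beta(x,a,z)=\max_{a':\,|p(a')-p(a)|\le\delta}\ \mathbb E\min_{u:\,x+u\in B\mathcal X}\big[f(u;\xi)-\varphi(a')+\beta U_\beta(x+u,a',Z)\big],$$

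where $Z\sim P_{a'}(z,\cdot)$. The right side is a contraction. It preserves continuity, by (A1) and the convexity of $\mathcal P$. So there is a continuous solution.

By choosing a maximizing $a'$, the attacker forces a discounted excess of at least $U_\beta$ against any algorithm. The assumed guarantee and Abel summation give $\limsup_{\beta\uparrow1}(1-\beta)\max U_\beta\le0$. Fix $\beta$ with $(1-\beta)U_\beta\le B^{-2}$, and put $U=\beta U_\beta$.

From now on, let the operator use a minimizing action in this equation. Since $U+B^{-2}\ge U_\beta$, every attack and bounded stopping time $k$ satisfy

$$U(x_0,a_0,Z_0)\ge\mathbb E\Big[\sum_{t\le k}\big(f_t-\varphi(a_t)-B^{-2}\big)+U(x_k,a_k,Z_k)\Big].$$

Define the continuous function

$$H_B(p(a))=B^{-1}\max_{x,z}(\Theta-U)(x,a,z).$$

Start at a pair $(x_0,Z_0)$ attaining this maximum. Combining the last inequality with (8) and summing by parts gives

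$$\begin{aligned}B\,\mathbb E[H_B(\bar p_k)-H_B(\bar p_0)]\ge{}&x_0\cdot\mathbb E(\bar p_k-\bar p_0)+\mathbb E\sum_{t\le k}\big[\ell_t+(\bar p_k-\bar p_t)\cdot u_t\big]\\&-\mathbb E\sum_{t\le k}\big[C|\bar p_t-\bar p_{t-1}|+\gamma(\bar p_t)/B+B^{-2}\big].\end{aligned} \tag{13}$$

Apply (13) with $k=1$ to each of $O(1/\delta)$ equal steps along a segment. Since $B^2\delta\to\infty$, we obtain, uniformly on $\mathcal P$,

$$H_B(p')-H_B(p)\ge\min_{X\in\mathcal X}X\cdot(p'-p)-o(1).$$

After subtracting constants, a subsequence of $H_B$ therefore converges uniformly to a Lipschitz function $H$. Its gradient lies in $\Pi\mathcal X$ at every interior point where it exists.

*Step 2: an attack that follows the noise.* Choose integers $\tau$ with

$$\max\{1,(B\delta)^{-2}\}\ll\tau\ll B .$$

This is possible because $B^{3/2}\delta\to\infty$. Fix a symmetric operator $M$ on $L$, and let $\bar p_0$ range over a compact subset of the interior of $\mathcal P$.

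The attacker holds its mode for $\tau$ slots and computes $S=\sum_{t\le\tau}d_t$. It then moves along a straight line to $\bar p_k=\bar p_0+MS/B$, using $\lceil|MS|/(B\delta)\rceil$ slots. The endpoint is in $\mathcal P$, since $|S|\le C\tau=o(B)$. By geometric ergodicity and Azuma's inequality,

$$\mathbb ES=0,\quad \mathbb E\,SS^{\mathsf T}=\tau\Sigma(\bar p_0)+O(1),\quad \mathbb E|S|^3=O(\tau^{3/2}),\quad \mathbb E(k-\tau)=o(\tau).$$

We evaluate (13), writing $\Pi u_t=n_t+v_t$. Its first term vanishes.

In the holding phase, $\sum_{t\le\tau}n_t=S+O(1)$. The terms in $n_t$ therefore contribute

$$(\tau/B)\operatorname{tr}(M\Sigma(\bar p_0))+O(\sqrt\tau/B).$$

In $\mathbb E[MS\cdot v_t]$, we may replace $S$ by $S_t=\sum_{j\le t}d_j$, because the later increments have conditional mean zero. Use (5) with $\eta=C(|S_{t-1}|+1)/B$. It shows that the terms in $\ell_t$ and $v_t$ together contribute at least $-C\tau^2/B^2$.

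For the moving phase, condition on the holding phase. The vector $\bar p_k-\bar p_t$ is then deterministic, and its size and total variation are $O(|S|/B)$. Divide it by $|\bar p_k-\bar p_0|$ and apply (4) to its inner product with $\mu$. This shows that the terms in $n_t$ contribute $O(\mathbb E|S|/B)$. By (5), the terms in $\ell_t$ and $v_t$ contribute at least

$$-C\,\mathbb E\big[(k-\tau)|S|^2\big]/B^2\ge-C\tau^2/B^2 .$$

Finally, the last sum in (13) has expectation $(\tau/B)(\gamma(\bar p_0)+o(1))$. All the errors above are $o(\tau/B)$. Hence, uniformly in $\bar p_0$,

$$\mathbb EH_B(\bar p_0+MS/B)-H_B(\bar p_0)\ge\frac{\tau}{B^2}\Big[\operatorname{tr}(M\Sigma(\bar p_0))-\gamma(\bar p_0)-o(1)\Big]. \tag{14}$$

*Step 3: passage to the limit.* Let $\phi$ be a quadratic with Hessian $G$, and suppose that $H-\phi$ has a strict local maximum at an interior point $p$. On a small fixed ball around $p$, the maximizers of $H_B-\phi$ tend to $p$. At these maximizers, the left side of (14) is at most $\mathbb E[S^{\mathsf T}MGMS]/(2B^2)$. Therefore

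$$\tfrac12\operatorname{tr}(MGM\Sigma(p))\ge\operatorname{tr}(M\Sigma(p))-\gamma(p)\qquad\text{for all symmetric }M .$$

Take $M=\lambda\nu\nu^{\mathsf T}$ and let $\lambda\to\infty$. Since $\Sigma(p)\succ0$, this forces $\nu^{\mathsf T}G\nu>0$ for each unit vector $\nu\in L$. Taking $M=G^{-1}$, we conclude that

$$G\succ0,\qquad \tfrac12\operatorname{tr}(\Sigma(p)G^{-1})\le\gamma(p). \tag{15}$$

This implies that $H$ is convex. Otherwise, on some interior segment with coordinate $s$, the function $H$ minus an affine function exceeds both of its endpoint values. Add $\epsilon s^2$ for small $\epsilon>0$, and subtract a large multiple of the squared distance to the line. The result has an interior maximum in a small tube around the segment. Make this maximum strict by subtracting a much smaller quadratic centered there. The resulting test function has $G\not\succ0$, contradicting (15).

*Step 4: smoothing.* We use Alexandrov's theorem [17, Ch. 6]. A convex function has a second-order Taylor expansion almost everywhere, and its distributional Hessian dominates this pointwise Hessian $G(p)$. Apply (15) with $G(p)+\epsilon I$ and let $\epsilon\downarrow0$. Then (15) holds for $G(p)$ almost everywhere.

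Extend $H$ to $\operatorname{aff}\mathcal P$ as the supremum of its tangent planes. Its gradients remain in $\Pi\mathcal X$. For an interior point $p^\circ$ and $\lambda<1$ close to one, replace it by

$$\lambda^{-1}H\big(p^\circ+\lambda(p-p^\circ)\big),$$

and convolve with a smooth probability density of very small support. Gradients still lie in $\Pi\mathcal X$.

The map $G\mapsto\operatorname{tr}(\Sigma G^{-1})$ is convex and decreasing. The functions $\Sigma$ and $\gamma$ are uniformly continuous, and $\Sigma$ is uniformly positive definite. By Jensen's inequality, the smoothed function satisfies the second constraint of P3 with $\gamma+\varepsilon/2$ on all of $\mathcal P$. Finally, take a convex combination that puts a small weight on a strongly convex quadratic whose gradient maps $\mathcal P$ into $\Pi\mathcal X$. This solves P3 for $\gamma+\varepsilon$. ∎

If the rows of each $P_a$ are equal, so that outages have no memory, then $\hat F=0$ in Lemma 1. In that case the restrictions $\Delta\le1/B$ in Theorem 1 and $B\Delta\to0$ in Theorem 2 can be dropped for Algorithm 1.

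### 4.2 Examples

Call $\gamma$ *achievable* if, for every $\varepsilon>0$, the guarantee $y+(\gamma+\varepsilon)/B$ is possible for all large $B$.

**Corollary 1** *Assume (A1)–(A3) and $B^{-3/2}\ll\Delta\ll B^{-1}$.*

1. *Suppose that $\mathcal P=\{p\mathbf 1:p^-\le p\le p^+\}$, and let $\sigma^2=\mathbf 1^{\mathsf T}\Sigma\mathbf 1$. A continuous positive $\gamma$ is achievable if and only if*
$$\int_{p^-}^{p^+}\frac{\sigma^2(p)}{2\gamma(p)}\,dp\le\sum_ib_i. \tag{16}$$
2. *Suppose that $L=\mathbb R^N$, that $\mathcal P=\prod_i[p_i^-,p_i^+]$, and that $\Sigma_{ii}$ depends only on $p_i$. Then*
$$B\,\Gamma(B,\Delta)\to\sum_i\gamma_i,\qquad \gamma_i=\frac1{2b_i}\int_{p_i^-}^{p_i^+}\Sigma_{ii}(p_i)\,dp_i .$$

*Proof* By Theorem 2, achievability is equivalent to feasibility of P3 for every $\gamma+\varepsilon$.

1. For $h(p)=H(p\mathbf 1)$, the constraints read $0\le h'\le\sum_ib_i$ and $h''\ge\sigma^2/(2(\gamma+\varepsilon))$. Integrating and letting $\varepsilon\downarrow0$ gives necessity. For sufficiency, choose a smooth $h''$ between $\sigma^2/(2(\gamma+\varepsilon))$ and $\sigma^2/(2\gamma)$.

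2. Applying that construction in each coordinate gives the upper bound. Conversely, let $H$ be feasible for a constant $\gamma$. Define $\phi=\sum_i\phi_i(p_i)$ by $\phi_i''=(1+2\epsilon)\Sigma_{ii}/(2\gamma_i)$ and $\phi_i'(p_i^-)=-\epsilon b_i$. Then $\phi_i'(p_i^+)=(1+\epsilon)b_i$. Since $0\le\partial_iH\le b_i$, the maximum of $H-\phi$ over $\mathcal P$ is interior. At that point $\nabla^2H\preceq\nabla^2\phi$, so $\gamma\ge\sum_i\gamma_i/(1+2\epsilon)$. ∎

Inequality (16) treats the total battery capacity as a budget shared among the prices that the attacker can induce. Once it is spent, a smaller gap at some attack rates requires a larger gap at others.

**A fleet with workload routing.** Suppose the workload takes one unit of energy per slot and any site can host all of it. Each battery moves at most one unit per slot. There is no wind or selling, and diesel costs $\theta>1$. Grid prices $S_i$ are independent and uniform on $[0,1]$.

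The grids fail and recover independently, with $\mathrm{MTTR}=m>1$ and a common MTTA. The attacker varies $\kappa=\mathrm{MTTR}/\mathrm{MTTA}$ over an interval $[\kappa_0,\kappa_1]\subset(0,1)$. Each grid is available with stationary probability $\pi=1/(1+\kappa)$. For $p\in[0,1]^N$,

$$g(p;\xi)=-\sum_{i\text{ up}}(p_i-S_i)^++\min\Big\{\min_ip_i,\ \min_{i\text{ up}}S_i\Big\},$$

$$g_a(p)=-\frac\pi2|p|^2+\int_0^{\min_ip_i}(1-\pi s)^N\,ds .$$

Let $s_N\in(0,\frac12]$ solve $Ns=(1-s)^N$. Expanding at $p(a)=s_N(1+\kappa)\mathbf 1$ gives

$$\rho_a(h)=s_N\sum_i\big(h_i-\min_jh_j\big)+\frac\pi2|h|^2+\omega(h),\qquad 0\le\omega(h)\le C|h|^2 .$$

So (A2) holds with $L=\mathbb R\mathbf 1$. The price is affine in $\kappa$, and the random grid prices make $\sigma^2>0$. Hence (A3) holds, and (A1) is immediate.

For $N=1$, the constant has a short formula. A renewal cycle consists of one available slot and the outage, possibly empty, that follows it. Its mean length is $1+\kappa$. The discharge in the available slot has variance $1-\kappa^2$. The outage length is independent of it and has variance $(2m-1)\kappa-\kappa^2$. Thus

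$$\sigma^2=\frac{1+(2m-1)\kappa-2\kappa^2}{1+\kappa},\qquad p=\frac{1+\kappa}2 .$$

With $b_1=1$ and $B^{-3/2}\ll\Delta\ll B^{-1}$, Corollary 1 gives

$$B\,\Gamma(B,\Delta)\to\frac14\Big[(2m+1)\kappa-\kappa^2-2m\ln(1+\kappa)\Big]_{\kappa_0}^{\kappa_1}.$$

Take hourly slots and an MTTR of 8 hours, as in [1], and let the MTTA range from 24 to 876 hours. The optimal gap is then asymptotically about $0.24/B$, whatever the diesel price. In the same units, the i.i.d. bound of [1] is about $\theta/(2B)$.

## 5 Summary

We studied the cost that IDC operators can guarantee when an attacker slowly adapts its outage rates. Under (A1)–(A3) and for $B\le1/\Delta$, the optimal gap first falls as $B^{-2}$, then stays at order $\Delta^{2/3}$, and then falls as $B^{-1}$. For $B^{-3/2}\ll\Delta\ll B^{-1}$, drift-plus-penalty with a Lyapunov function obtained from P3 is optimal among all algorithms, including the leading constant. In the first two regimes we determined only the order. Exact constants there, nonconvex price ranges and attackers who cannot react to the past remain to be treated.

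## References

1. Jiang T, Yu L, Cao Y (2015) Energy cost minimization for Internet data centers considering power outages. In: Energy management of Internet data centers in smart grid, Chap. 2. Springer
2. Urgaonkar R, Urgaonkar B, Neely MJ, Sivasubramaniam A (2011) Optimal power cost management using stored energy in data centers. In: Proceedings of ACM SIGMETRICS
3. Neely MJ (2010) Stochastic network optimization with application to communication and queueing systems. Morgan & Claypool
4. Qin J, Chow Y, Yang J, Rajagopal R (2015) Control of generalized energy storage networks. arXiv:1504.05661
5. Stamp J, McIntyre A, Ricardson B (2009) Reliability impacts from cyber attack on electric power systems. In: Proceedings of PSCE
6. Berry RA, Gallager RG (2002) Communication over fading channels with delay constraints. IEEE Trans Inf Theory 48(5)
7. Neely MJ (2007) Optimal energy and delay tradeoffs for multiuser wireless downlinks. IEEE Trans Inf Theory 53(9)
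8. Srivastava R, Koksal CE (2013) Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage. IEEE/ACM Trans Netw 21(4)
9. Huang L, Liu X, Hao X (2014) The power of online learning in stochastic network optimization. In: Proceedings of ACM SIGMETRICS
10. Chen T, Ling Q, Giannakis GB (2018) Learn-and-adapt stochastic dual gradients for network resource allocation. IEEE Trans Control Netw Syst 5(4)
11. Kanoria Y, Qian P (2024) Blind dynamic resource allocation in closed networks via mirror backpressure. Manag Sci 70(8)
12. Asgari K, Neely MJ (2026) Optimal regret for online storage control via cumulative policies. arXiv:2609.21262
13. Anunrojwong J, Kumar A, Kumar R (2026) Trading with the STARS: algorithm design & spectrum of fundamental limits for trading with storage. arXiv:2610.07285
14. Benveniste A, Métivier M, Priouret P (1990) Adaptive algorithms and stochastic approximations. Springer
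15. Barles G, Souganidis PE (1991) Convergence of approximation schemes for fully nonlinear second order equations. Asymptot Anal 4(3)
16. Srebro N, Sridharan K, Tewari A (2011) On the universality of online mirror descent. In: Advances in neural information processing systems
17. Evans LC, Gariepy RF (1992) Measure theory and fine properties of functions. CRC Press
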